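\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\st}{\;|\;}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Generic Differentiability of Convex Set-valued Maps and Continuous Dual Solutions in Set-valued Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dual solution of a convex set-valued problem is a family of multipliers, one for each scalarization. We ask whether, for a generic perturbation, this family is unique and continuous and all scalar dual problems are well-posed at once. The answer depends on the number $m$ of objectives and on the Banach space $Y$ of perturbations. For separable $Y$, generically all multiplier sets have dimension at most $\lfloor m/2\rfloor-1$, and this bound is sharp. Generically all dual maximizing sequences are relatively compact if the modulus of asymptotic smoothness of $Y$ is $o(t^{(m+1)/2})$, whereas this can fail at every perturbation if some operator from $Y$ to $\ell_{(m+1)/2}$ is not compact.

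This settles the question for the classical spaces. Problems with $m\ge2$ objectives always have, generically, a unique and norm continuous dual solution over $\ell_r$ if and only if $m\le3$ and $r>(m+1)/2$, and over $L_r$ if and only if $m=2$ and $r>3/2$.
\end{abstract}

\section{Introduction}

Much of convex analysis has by now been carried over to functions whose values are upper closed subsets of a preordered vector space $Z$. There are conjugates \cite{Hamel09}, subdifferentials \cite{HamelSchrage} and a solution concept \cite{HL}; see \cite{Survey} for a survey. The two main sources of such functions are vector optimization and set-valued risk measures \cite{HH}. In both, $Z$ typically has a finite dimension $m$, the number of objectives or of eligible assets, while the argument lies in a function space such as $L_r$.

Heyde and Schrage \cite{HS} examined which continuity properties of scalar convex functions survive in this setting. They proved the fundamental duality formula under the weakest of them, upper semicontinuity of all scalarizations. In their theorem the dual value is attained by a family $(y^*_{z^*})$, with one multiplier for every weight $z^*$. The multipliers are chosen one at a time, so the theorem does not tell whether the problem determines the family, or whether nearby weights can be given nearby multipliers.

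In the scalar theory the next step is provided by the theorems of Mazur \cite{Mazur} and Asplund \cite{Asplund}. If the space $Y$ of perturbations is separable, the multiplier is unique for a generic perturbation. If $Y^*$ is separable, the dual problem is even generically well-posed, that is, the marginal function is generically Fr\'echet differentiable. These theorems take care of countably many weights. Results on saddle functions by Borwein \cite{Borwein}, Ioffe and Lucchetti \cite{IL} and Vesel\'y and Zaj\'{\i}\v{c}ek \cite{VZ} take care of most pairs of a perturbation and a weight. Likewise, the set-valued Rademacher theorem in \cite[Theorem 5.5]{DQ} discards a null set of boundary points of the values, and the uniqueness results in \cite{KS} discard a null set of weights. However, one exceptional weight is enough to destroy the uniqueness or the continuity of a dual solution. What is needed is a perturbation that is good for \emph{all} weights.

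We determine when such perturbations exist. There are two separate obstructions. The first one depends only on $m$. Generically, all multiplier sets have dimension at most $\lfloor m/2\rfloor-1$, so the dual solution is unique for $m\le3$. The bound is sharp, and for $m\ge4$ an open set of perturbations may admit no continuous dual solution (Theorem \ref{thm:dim}, Example \ref{ex:whitney}). The second one is governed by the geometry of $Y$ at the exponent $(m+1)/2$. If $Y$ is asymptotically smoother than $\ell_{(m+1)/2}$, then generically all dual maximizing sequences are relatively compact (Theorem \ref{thm:comp}). If $Y$ admits a noncompact operator into $\ell_{(m+1)/2}$, then there is a problem for which this fails at every perturbation (Theorem \ref{thm:counter}). The two criteria meet, the critical exponent included, for $c_0$, $\ell_r$ and $L_r$. For instance, Asplund's theorem holds for two objectives on $L_r$ exactly when $r>3/2$. For three objectives it holds on $\ell_r$ for all $r>2$ and fails on Hilbert space.

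The first obstruction is of Morse--Sard type, and in finite dimensions this mechanism is known from convex geometry. In continuation of the work of Ewald, Larman and Rogers \cite{ELR}, Pavlica and Zaj\'{\i}\v{c}ek \cite{PZ} related segments on convex surfaces to tangent hyperplanes of differences of convex functions, and they studied segments and balls parallel to a fixed subspace. For finite-dimensional $Y$, our Section \ref{sec:dim} is a polar counterpart of that question. The main contribution of the present article is the second obstruction, which has no finite-dimensional analogue.

Section \ref{sec:basic} fixes the notation and reduces the scalarizations to a smoothly parametrized family. Sections \ref{sec:dim} and \ref{sec:comp} treat the two obstructions, each with a positive result followed by a counterexample. In Section \ref{sec:dual} they are combined into a duality formula with a unique and continuous dual solution.

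\section{Basic concepts and notation}\label{sec:basic}

Throughout, $X$ is a Hausdorff locally convex space, $Y\ne\{0\}$ is a real Banach space, $Z=\R^m$ with $m\ge2$, and $C\ne Z$ is a closed convex cone with negative dual cone $C^-$. We put
\[
k:=m-1,\qquad p:=\frac{m+1}{2}=1+\frac k2 .
\]
Euclidean norms are denoted by $|\cdot|$, and operators are linear and bounded. A property holds for \emph{generic} points of an open set if it holds outside a meagre subset. For scalar convex analysis we refer to \cite{Zalinescu}.

Let $\F(Z,C)=\{A\subseteq Z\st A=\cl(A+C)\}$. A function $f:X\times Y\to\F(Z,C)$ is convex if its graph is convex. Its marginal function and the scalarizations of the latter are
\[
f_X(y)=\cl\bigcup_{x\in X}f(x,y),\qquad
\varphi_{z^*}(y)=\inf_{z\in f_X(y)}-z^*(z)\quad(z^*\in C^-).
\]
On $\dom f_X=\{y\st f_X(y)\neq\emptyset\}$, the value $\varphi_{z^*}(y)$ is convex in $y$, and it is concave and positively homogeneous in $z^*$. The choice $X=\{0\}$ shows that every convex function $Y\to\F(Z,C)$ is a marginal function.

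\begin{definition}
A \emph{regular problem} on $Y$ with $m$ objectives is a convex function $f:X\times Y\to\F(Z,C)$ such that all $\varphi_{z^*}$, $z^*\in C^-\setminus\{0\}$, are upper semicontinuous at some common point of $\dom f_X$.
\end{definition}

The hypothesis of the duality theorem \cite[Theorem 4.4]{HS} implies regularity, since it bounds each $\varphi_{z^*}$ from above near $0$. For a regular problem the set $U:=\Int\dom f_X$ is nonempty, and each $\varphi_{z^*}$ is either identically $-\infty$ on $U$, or proper and continuous on $U$. The $z^*\in C^-$ of the second kind form a convex cone $D$. We call the elements of
\[
\Gamma:=(\ri D)\setminus\{0\}
\]
\emph{weights}, where $\ri$ is the relative interior. The relative boundary of $D$ is discussed in Remark \ref{rem:boundary}.

The dual objective at the perturbation $y\in U$ is
\[
\mathcal D_y(y^*,z^*)=\{z\in Z\st y^*(y)-\varphi_{z^*}^*(y^*)\le-z^*(z)\}.
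\]
For $y=0$ this is the negative conjugate $(-f^*)((0,y^*),z^*)$ of \cite{Hamel09,HS}. Making this half-space as small as possible for a fixed weight means to
\begin{equation}\label{eq:dual}
\text{maximize}\quad y^*(y)-\varphi^*_{z^*}(y^*)\quad\text{over } y^*\in Y^*.
\end{equation}
The solutions of \eqref{eq:dual}, called \emph{multipliers}, form the nonempty set $\partial\varphi_{z^*}(y)$. A sequence $(y_j^*)$ is maximizing iff $y_j^*\in\partial_{\eta_j}\varphi_{z^*}(y)$ for some $\eta_j\to0$, where $\partial_\eta$ is the $\eta$-subdifferential.

\begin{definition}
(i) A \emph{dual solution} at $y\in U$ is a family $(y^*_{z^*})_{z^*\in\Gamma}$ with $y^*_{z^*}\in\partial\varphi_{z^*}(y)$ for all $z^*\in\Gamma$.

(ii) The dual problem is \emph{compact} at $(y,z^*)$ if every maximizing sequence of \eqref{eq:dual} has a norm convergent subsequence. It is \emph{well-posed} at $(y,z^*)$ if, in addition, the multiplier is unique.
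\end{definition}

Well-posedness at $(y,z^*)$ is equivalent to Fr\'echet differentiability of $\varphi_{z^*}$ at $y$, see \cite{AR}. Every dual solution satisfies the fundamental duality formula
\begin{equation}\label{eq:FDF}
f_X(y)=\bigcap_{z^*\in\Gamma}\mathcal D_y(y^*_{z^*},z^*).
\end{equation}
Indeed, the closed convex set $f_X(y)$ is described by the inequalities $\varphi_{z^*}(y)\le-z^*(z)$, $z^*\in D$, and by concavity these follow from the ones with $z^*\in\ri D$.

All our counterexamples to generic statements are ordinary vector optimization problems with $m-1$ linear objectives and one convex objective. Let $\Phi:\R^k\times Y\to\R$ be continuous and convex, with $\Phi(x,y)/|x|\to\infty$ as $|x|\to\infty$ for each $y$. Then
\begin{equation}\label{eq:standard}
f(x,y)=\{(x,\Phi(x,y))\}+\R^m_+
\end{equation}
is a regular problem with $C=\R^m_+$, $U=Y$ and $\Gamma=-\Int\R^m_+$. For $u\in(0,\infty)^k$ we denote the scalarization with weight $-(u,1)$ by
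\[
\varphi_u(y)=\min_{x\in\R^k}\big(u\cdot x+\Phi(x,y)\big).
\]

The positive results rest on the fact that concave dependence on the weight can be traded for smooth dependence on a parameter.

\begin{definition}
Let $B\subseteq Y$ be an open ball. A \emph{smooth family} on $B$ is a function $h:B\times\R^k\to\R$, Lipschitz on bounded sets, such that the functions $h(\cdot,v)$ are convex with a common Lipschitz constant $L$ and each $h(y,\cdot)$ has a $1$-Lipschitz gradient. The symbols $\partial h(y,v)$ and $\partial_\eta h(y,v)$ refer to the function $h(\cdot,v)$ on $B$.
\end{definition}

\begin{lemma}\label{lem:smooth}
Let $f$ be a regular problem. Every $\bar z^*\in\Gamma$ has a neighborhood $V$ in $\Gamma$ with the following property. For each $\bar y\in U$ there are an open ball $B\subseteq U$ centered at $\bar y$ and a smooth family $h$ on $B$ such that

(i) for every $(y,z^*)\in B\times V$ there are $\lambda>0$ and $v\in\R^k$ with
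\[
\lambda\,\partial_\eta\varphi_{z^*}(y)\subseteq\partial_{\lambda\eta}h(y,v)\quad\text{for all }\eta\ge0;
\]

(ii) $\varphi_{z^*}\to\varphi_{\bar z^*}$ uniformly on $B$ as $z^*\to\bar z^*$ in $\Gamma$.
\end{lemma}

\begin{proof}
Let $Q=[-1,1]^k$. Choose a linear map $A$ from $\R^k$ onto a complement of $\R\bar z^*$ in $\lin D$, so small that $\bar z^*+A(2Q)\subseteq\Gamma$. Let $V$ consist of the positive multiples of the points of $\bar z^*+A(Q)$, and put $\psi(y,u)=\varphi_{\bar z^*+Au}(y)$.

There are $M$ and a ball $B'\subseteq U$ centered at $\bar y$ such that $|\psi(\cdot,u)|\le M$ on $B'$ whenever $u$ is $0$ or a vertex of $2Q$. Concavity gives
\[
-M\le\psi(y,u)\le2\psi(y,0)-\psi(y,-u)\le3M\quad\text{on }B'\times2Q .
\]
Let $B$ be the concentric open ball of half the radius. Being bounded, convex in $y$ and concave in $u$, the function $\psi$ is Lipschitz on $B\times Q$. This yields (ii). Define
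\[
h(y,v)=\max_{u\in Q}\Big(\psi(y,u)-\tfrac12|u-v|^2\Big).
\]
The function $-h(y,\cdot)$ is the Moreau envelope of a closed proper convex function, so its gradient is $1$-Lipschitz. The other properties of a smooth family pass to the maximum.

Let $(y,z^*)\in B\times V$ and write $\lambda z^*=\bar z^*+Au$ with $\lambda>0$, $u\in Q$. Take a supergradient $\zeta$ of $\psi(y,\cdot)$ at $u$ and put $v=u-\zeta$. Then the maximum defining $h(y,v)$ is attained at $u$. Thus $h(\cdot,v)\ge\lambda\varphi_{z^*}-\frac12|u-v|^2$ on $B$, with equality at $y$, and (i) follows.
\end{proof}

\section{Dimension of the multiplier sets}\label{sec:dim}

We first recall the scalar case. A continuous convex function on an open convex subset of a separable Banach space has a unique subgradient outside a set that is meagre and \emph{Gauss null}, i.e., null for every nondegenerate Gaussian measure (see \cite[Chapters 4 and 6]{BL}). For a family with $k$ parameters one expects exceptional members with $k$-dimensional subdifferentials, as the family $|y-u|$, $u\in\R^k$, shows. An upper bound of this size was obtained by Bernard and Contreras \cite{BC} for minimizing measures of families of Lagrangians. Concavity in the parameter reduces the bound to less than $k/2$.

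We need the following form of Sard's lemma. It is of a well-known type (compare \cite{Bates}), and we include the short proof.

\begin{lemma}\label{lem:sard}
Let $E\subseteq\R^k$ be bounded and let $g:E\to Y$ satisfy $\|g(v)-g(v')\|\le c|v-v'|^2$ for all $v,v'\in E$. Then $g(E)$ has $k/2$-dimensional Hausdorff measure zero.
\end{lemma}

\begin{proof}
We may assume $E\subseteq[0,1)^k$. Fix an integer $n\ge2$ and consider the half-open $n$-adic subcubes of $[0,1)^k$. Call such a cube full if $E$ meets all its $n^k$ children. In a full cube $I$ of side $s$, any two points of $E\cap I$ are joined by a chain in $E$ with at most $kn$ steps of length at most $2\sqrt k\,s/n$. Hence $\diam g(E\cap I)\le4ck^2s^2/n$. The maximal full cubes are disjoint, so the sum of $(\diam g(E\cap I))^{k/2}$ over them is at most $(4ck^2/n)^{k/2}$.

For every $j$, the points of $E$ lying in no full cube are covered by at most $(n^k-1)^j$ cubes of side $n^{-j}$. The corresponding sum is at most $(ck)^{k/2}(1-n^{-k})^j$. Let first $j\to\infty$ and then $n\to\infty$.
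\end{proof}

\begin{theorem}\label{thm:dim}
Let $Y$ be separable and let $f$ be a regular problem. There is a meagre and Gauss null set $N\subseteq U$ such that
\[
\dim\partial\varphi_{z^*}(y)\le\lfloor m/2\rfloor-1\quad\text{for all }y\in U\setminus N\text{ and all }z^*\in\Gamma .
\]
In particular, for $m\le3$ the dual solution is unique at every $y\in U\setminus N$.
\end{theorem}

\begin{proof}
Put $d=\lfloor m/2\rfloor$, so that $d\ge k/2$. Countably many of the sets $B\times V$ from Lemma \ref{lem:smooth} cover $U\times\Gamma$. It is therefore enough to show, for a smooth family $h$ on $B$, that
\[
N_h=\{y\in B\st\dim\partial h(y,v)\ge d\text{ for some }v\in\R^k\}
\]
is meagre and Gauss null.

Let $Y_0$ be any countable dense subset of $Y$. Let $F$ be a $d$-dimensional subspace spanned by elements of $Y_0$, let $a$ belong to a fixed countable dense subset of $F^*$, and let $n\in\N$. Denote by $S$ the set of all $(y,v)\in B\times\R^k$ with $|v|\le n$ and
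\begin{equation}\label{eq:kink}
h(y+w,v)\ge h(y,v)+a(w)+\|w\|/n\quad\text{for all }w\in F\cap(B-y).
\end{equation}
If $\dim\partial h(y,v)\ge d$, then for a suitable $F$ the restrictions of the subgradients to $F$ contain a ball of $F^*$. So $(y,v)$ lies in one of the sets $S$. The converse follows from the Hahn--Banach theorem. Thus $N_h$ is the union of the projections $\pi(S)\subseteq B$ of countably many sets $S$. Each $\pi(S)$ is closed in $B$, since $v$ ranges over a compact set.

Let $(y,v),(y',v')\in S$ with $w:=y'-y\in F$, and put $\chi=h(y',\cdot)-h(y,\cdot)$. Then $|\chi|\le L\|w\|$ on $\R^k$ and $\nabla\chi$ is $2$-Lipschitz. From
\[
\chi\big(u+\tfrac12\nabla\chi(u)\big)\ge\chi(u)+\tfrac14|\nabla\chi(u)|^2\qquad(u\in\R^k)
\]
we get $|\nabla\chi|^2\le8L\|w\|$ everywhere. Applying \eqref{eq:kink} at both points gives
\[
2\|w\|/n\le\chi(v)-\chi(v')\le\sqrt{8L\|w\|}\;|v-v'|,
\]
that is, $\|y-y'\|\le2Ln^2|v-v'|^2$. Hence the intersection of $\pi(S)$ with a coset of $F$ is the range of a map as in Lemma \ref{lem:sard}. Since $d\ge k/2$, it has $d$-dimensional Lebesgue measure zero. In particular $\pi(S)$ has no interior point, and $N_h$ is meagre.

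Given a nondegenerate Gaussian measure $\mu$, choose $Y_0$ in its Cameron--Martin space. By Fubini's theorem, $\mu(\pi(S)+w)=0$ for almost all $w\in F$. Translations by elements of $F$ preserve $\mu$-null sets, so $\mu(\pi(S))=0$ and $\mu(N_h)=0$.
\end{proof}

The bound cannot be lowered, not even at a single point of a given open set. The map $G$ below is a variant of Whitney's counterexample \cite{Whitney} to Sard's theorem.

\begin{example}\label{ex:whitney}
Let $m\ge4$, $1\le d\le\lfloor m/2\rfloor-1$, and let $R:Y\to\R^d$ be a surjective operator. We construct a problem of the form \eqref{eq:standard} such that, at every $y$ with $Ry\in[0,1]^d$, some multiplier set has dimension $d$ and no dual solution is weak$^*$ continuous.

Since $k>2d$, there is $n\in\N$ such that $b:=9n^2$ satisfies $n^k\ge(b+2)^d$. Let $[-2,-1]^k$ be the cube of generation $0$. Divide each cube of generation $j-1$ into $n^k$ equal cells, and let its children be the concentric closed cubes with one third of the side of these cells. The cubes of generation $j$ have side $b^{-j/2}$. Let $K$ be the resulting Cantor set. Give the children $I$ of each cube labels $\delta(I)\in\{-1,0,\dots,b\}^d$ so that every label occurs. Let $\chi_I$ be a rescaled copy of one fixed smooth function, equal to $1$ near $I$ and supported in the interior of the cell of $I$. Put
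\[
G=\sum_{j\ge1}b^{-j}\sum_{I\text{ of generation }j}\chi_I\,\delta(I):\R^k\to\R^d .
\]
The series converges in $C^1$. The gradients $\nabla\chi_I$ have pairwise disjoint supports which miss $K$, and the second derivatives of the terms are uniformly bounded. So $G'$ vanishes on $K$ and has a Lipschitz constant $2M>0$. If $x\in K$ lies in the cubes $I_1\supseteq I_2\supseteq\dots$, then $G(x)=\sum_jb^{-j}\delta(I_j)$.

The function
\[
\Phi(x,y)=|Ry-G(x)|+M|x|^2=\max_{|e|\le1}\big(e\cdot Ry-e\cdot G(x)+M|x|^2\big)
\]
is convex. For $\bar x\in K$ we have $|G(x)-G(\bar x)|\le M|x-\bar x|^2$, and therefore
\[
\varphi_{-2M\bar x}(y)=|Ry-G(\bar x)|-M|\bar x|^2\quad\text{for all }y\in Y .
\]
Let $Ry\in[0,1]^d$. Expanding $Ry$ in base $b$, we find $\bar x\in K$ with $G(\bar x)=Ry$ whose labels lie in $\{0,\dots,b-1\}^d$. The multiplier set for $u=-2M\bar x$ is the image of the unit ball of $\R^d$ under $R^*$. Now keep the first $j-1$ cubes of $\bar x$, change the $j$th label by $\pm e_1$, and keep the later labels. This gives points $x_j^\pm\in K$ with $x_j^\pm\to\bar x$ and $G(x_j^\pm)=Ry\pm b^{-j}e_1$. The only multiplier for $u=-2Mx_j^\pm$ is $\mp R^*e_1$. Hence no dual solution is weak$^*$ continuous at $u=-2M\bar x$.
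\end{example}

\section{Compactness of maximizing sequences}\label{sec:comp}

For a scalar problem on a reflexive space, the dual is generically well-posed no matter how smooth the norm is. With several objectives the order of smoothness matters. It is measured by the \emph{modulus of asymptotic smoothness}
\[
\bar\rho(t)=\sup_{\|y\|=1}\ \inf_{E\in\mathcal E}\ \sup_{w\in E,\ \|w\|\le t}\big(\|y+w\|-1\big),
\]
where $\mathcal E$ is the collection of closed subspaces of finite codimension in $Y$; see \cite{JLPS}. Recall that $p=(m+1)/2$.

\begin{theorem}\label{thm:comp}
Assume that
\[
\text{\rm(S)}\qquad Y\text{ has an equivalent norm with }\ \liminf_{t\downarrow0}\bar\rho(t)/t^p=0,
\]
and let $f$ be a regular problem. Then, for generic $y\in U$, the dual problem is compact at $(y,z^*)$ for all $z^*\in\Gamma$.
\end{theorem}

The idea is to integrate over the parameter. A second difference of size $t$ at one parameter persists on a set of parameters of volume about $t^{k/2}$, so the integral has a second difference of size $t^p$. The final comparison with the norm follows the classical argument on rough norms of Leach and Whitfield \cite{LW}.

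\begin{proof}
We use the norm from (S). Let $h$ be a smooth family on $B$ and put
\[
\Delta(y,v;w)=h(y+w,v)+h(y-w,v)-2h(y,v)\ge0 .
\]
Let $R_n$ be the set of all $y\in B$ for which there is $v$ with $|v|\le n$ and
\[
\sup_{w\in E,\ \|w\|\le t}\Delta(y,v;w)\ge\frac tn\quad\text{for all }E\in\mathcal E,\ 0<t<\dist(y,Y\setminus B).
\]
The supremum is continuous in $(y,v)$, so $R_n$ is closed in $B$.

1. Let $y\in B\setminus\bigcup_nR_n$, $v\in\R^k$ and $y_j^*\in\partial_{\eta_j}h(y,v)$ with $\eta_j\to0$. We show that $(y_j^*)$ is relatively compact. It is bounded because $h(\cdot,v)$ is Lipschitz. For every $n\ge|v|$ there are $E\in\mathcal E$ and $t>0$ such that
\[
(y_i^*-y_j^*)(w)\le\Delta(y,v;w)+\eta_i+\eta_j\le t/n+\eta_i+\eta_j\qquad(w\in E,\ \|w\|\le t).
\]
Thus a tail of the sequence lies within distance $2/n$ of a translate of the finite-dimensional space $E^\perp$. As $n$ is arbitrary, the sequence is totally bounded.

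2. We show that $R_n$ has empty interior. Otherwise, after a translation, $R_n$ contains the ball $\{\|y\|\le3r\}$ for some $r\in(0,1)$. The function
\[
H(y)=\int_{|v|\le n+1}h(y,v)\,dv
\]
has a Lipschitz constant $L'$. Let $\|y\|\le2r$, $0<t<r$ and $E\in\mathcal E$. There are $v_0$ with $|v_0|\le n$ and $w\in E$ with $\|w\|\le t$ such that $\chi=\Delta(y,\cdot\,;w)$ satisfies $\chi(v_0)\ge a:=t/(2n)$. Since $\nabla\chi$ is $4$-Lipschitz,
\[
\chi(v)\ge a+\nabla\chi(v_0)\cdot(v-v_0)-2|v-v_0|^2\ge a/2
\]
on one half of the ball $|v-v_0|\le\sqrt a/2$. As $\chi\ge0$ everywhere, we obtain
\begin{equation}\label{eq:rough}
H(y+w)+H(y-w)-2H(y)\ge ct^{1+k/2}=ct^p,
\end{equation}
where $c>0$ depends only on $k$ and $n$.

Put $\vartheta(y)=\max\{\|y\|,r\}$, and fix $t,\varepsilon\in(0,r)$. For every $y$ with $\|y\|\le2r$ there is $E\in\mathcal E$ such that
\begin{equation}\label{eq:flat}
\vartheta(y+w)\le\vartheta(y)+2r\bar\rho(t/r)+\varepsilon\qquad(w\in E,\ \|w\|\le t).
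\end{equation}
For $\|y\|\ge r$ this follows from the definition of $\bar\rho$ by scaling. For $\|y\|<r$, write $y$ as a convex combination of two points of norm $r$ and intersect their subspaces.

Let $A=3L'+1$ and $\Psi=H-A\vartheta$. Choose $y$ with $\|y\|\le3r$ at which $\Psi$ is within $\varepsilon$ of its supremum over this ball. Since $\Psi\le\Psi(0)-r$ at points of norm between $2r$ and $3r$, we have $\|y\|\le2r$. Take $E$ from \eqref{eq:flat} and then $w\in E$ from \eqref{eq:rough}. Adding the inequalities $\Psi(y\pm w)\le\Psi(y)+\varepsilon$ gives
\[
ct^p\le2\varepsilon+2A\big(2r\bar\rho(t/r)+\varepsilon\big).
\]
Letting $\varepsilon\to0$ we find $ct^p\le4Ar\bar\rho(t/r)$ for all $t\in(0,r)$, contrary to (S).

3. Let $V$ be as in Lemma \ref{lem:smooth}. By steps 1 and 2, the set of $y\in U$ at which compactness fails for some $z^*\in V$ is meagre near each point of $U$. By Banach's category theorem it is meagre. Countably many sets $V$ cover $\Gamma$.
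\end{proof}

We now show that the exponent $p$ is sharp and that the theorem already fails on $\ell_p$ itself. This requires a special increasing sequence of convex functions on $\ell_p$, which we obtain by perturbing the recursion $s\mapsto s+a^p$ that computes the $p$th power of the norm. Let $\sigma(s)=\sqrt{s/(1+s)}$. For $\theta\in(0,1]$ and $s\ge0$ put
\[
\gamma_a(s)=s+a^p+\theta a^p\,\sigma\Big(\frac{s+a^p}{a}\Big)\quad(a>0),\qquad\gamma_0(s)=s .
\]
Each $\gamma_a$ is concave and continuously differentiable on $[0,\infty)$, and
\begin{equation}\label{eq:gamma}
\gamma_a'\ge1,\qquad s+a^p\le\gamma_a(s)\le s+2a^p .
\end{equation}
Although $\gamma_a$ is concave, a change of variable makes the recursion jointly convex.

\begin{lemma}\label{lem:convex}
Let $1<\beta<p$. If $\theta$ is small enough, then $\Lambda(a,\tau)=\gamma_a(\tau^\beta)^{1/\beta}$ is convex on $[0,\infty)^2$ and nondecreasing in each variable.
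\end{lemma}

\begin{proof}
By \eqref{eq:gamma}, $\Lambda$ is continuous, so it suffices to consider $a,\tau>0$. Put
\[
P=a^p+\tau^\beta,\qquad\lambda=\frac{a^p}P,\qquad\kappa=\sigma\Big(\frac Pa\Big),\qquad\alpha=\frac p\beta>1 .
\]
Then $\lambda,\kappa\in(0,1)$ and $\log\Lambda=g_0+g_1$, where $g_0=\frac1\beta\log P$ and $g_1=\frac1\beta\log(1+\theta\lambda\kappa)$. We use the commuting operators $\partial_1=a\,\partial/\partial a$ and $\partial_2=\tau\,\partial/\partial\tau$. They satisfy
\begin{equation}\label{eq:fields}
\begin{aligned}
\partial_1g_0&=\alpha\lambda,&\partial_2g_0&=1-\lambda,\\
\partial_1\lambda&=p\lambda(1-\lambda),&\partial_2\lambda&=-\beta\lambda(1-\lambda),\\
\partial_1\kappa&=\tfrac12\kappa(1-\kappa^2)(p\lambda-1),\quad&\partial_2\kappa&=\tfrac\beta2\kappa(1-\kappa^2)(1-\lambda).
\end{aligned}
\end{equation}
Fix $\mu,\nu\in\R$ and let $\partial=\mu\partial_1+\nu\partial_2$. For a smooth function $g$, the Hessian form of $e^g$ at the vector $(a\mu,\tau\nu)$ equals $e^g\mathcal Q(g)$, where
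\[
\mathcal Q(g)=(\partial g)^2+\partial^2g-\mu^2\partial_1g-\nu^2\partial_2g .
\]
We have $\partial g_0=\lambda\alpha\mu+(1-\lambda)\nu$ and $\partial^2g_0=\beta\lambda(1-\lambda)(\alpha\mu-\nu)^2$. Hence
\[
\mathcal Q(g_0)=(\beta-1)\lambda(1-\lambda)(\alpha\mu-\nu)^2+\alpha(\alpha-1)\lambda\mu^2
\ge c_1\lambda\big(\mu^2+(1-\lambda)\nu^2\big).
\]
Here and below, the constants $c_i>0$ depend only on $p$ and $\beta$.

By \eqref{eq:fields}, $\partial_1$ and $\partial_2$ preserve the class of polynomials in $(\lambda,\kappa)$ that are divisible by $\lambda$, and $\partial_2$ maps it to polynomials divisible by $\lambda(1-\lambda)$. Applying this to $\lambda\kappa$ we get
\[
|\partial_1g_1|+|\partial_1^2g_1|\le c_2\theta\lambda,\qquad
|\partial_2g_1|+|\partial_2\partial_1g_1|+|\partial_2^2g_1|\le c_2\theta\lambda(1-\lambda).
\]
Together with $|\partial g_0|\le\alpha|\mu|+(1-\lambda)|\nu|$, this yields
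\[
|\mathcal Q(g_0+g_1)-\mathcal Q(g_0)|=|2\,\partial g_0\,\partial g_1+\mathcal Q(g_1)|
\le c_3\theta\lambda\big(\mu^2+(1-\lambda)\nu^2\big).
\]
If $c_3\theta\le c_1$ and $c_2\theta\le1$, then $\mathcal Q(\log\Lambda)$, $\partial_1\log\Lambda$ and $\partial_2\log\Lambda$ are all nonnegative.
\end{proof}

\begin{lemma}\label{lem:W}
There are a constant $c_p$ and continuous convex functions $0=W_0\le W_1\le\dots\le2\|\cdot\|^p$ on $\ell_p$ such that, with $W=\sup_nW_n$,
\begin{equation}\label{eq:W}
\sum_{n\ge1}\big(\xi_n+W_{n-1}(\xi)-W(\xi)\big)_+^{\,p-1}\le c_p\quad\text{for all }\xi\in\ell_p .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\beta$ and $\theta$ as in Lemma \ref{lem:convex}. For $\xi\in\ell_p$ write $a_n=|\xi_n|$ and define
\[
W_n(\xi)=\gamma_{a_1}\circ\gamma_{a_2}\circ\dots\circ\gamma_{a_n}(0).
\]
Then $W_n(\xi)^{1/\beta}=\Lambda(a_1,\Lambda(a_2,\dots,\Lambda(a_n,0)\dots))$ is convex in $\xi$ by Lemma \ref{lem:convex}. Hence $W_n$ is convex. Monotonicity in $n$ and the upper bound follow from \eqref{eq:gamma}.

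Fix $\xi$ and $N\in\N$. For $1\le n\le N$ put
\[
s_{N+1}=0,\quad s_n=\gamma_{a_n}(s_{n+1}),\qquad A_1=1,\quad A_{n+1}=A_n\gamma_{a_n}'(s_{n+1}),
\]
and $P_n=s_{n+1}+a_n^p$. The sequence $(A_n)$ is nondecreasing. The function $g=\gamma_{a_1}\circ\dots\circ\gamma_{a_{n-1}}$ is concave and $g'(s_n)=A_n$, so
\[
W(\xi)-W_{n-1}(\xi)\ge W_N(\xi)-W_{n-1}(\xi)=g(s_n)-g(0)\ge A_ns_n\ge A_nP_n .
\]
Suppose that the $n$th term in \eqref{eq:W} is positive. Then $a_n>A_nP_n$, and thus
\[
a_n^{p-1}\le P_n/a_n<1/A_n\le1 .
\]
Since $\sigma'(s)=\frac12s^{-1/2}(1+s)^{-3/2}\ge\frac16s^{-1/2}$ on $(0,1]$, it follows that
\[
\frac{A_{n+1}}{A_n}=1+\theta a_n^{p-1}\sigma'(P_n/a_n)\ge1+\varepsilon_n,\qquad
\varepsilon_n:=\frac\theta6\,a_n^{p-1}A_n^{1/2}\le1 .
\]
Using $1-(1+\varepsilon)^{-1/2}\ge\varepsilon/4$ for $0\le\varepsilon\le1$, we obtain
\[
A_n^{-1/2}-A_{n+1}^{-1/2}\ge\frac\theta{24}\,a_n^{p-1}.
\]
The $n$th term in \eqref{eq:W} is at most $a_n^{p-1}$. The differences on the left are nonnegative for all $n\le N$ and their sum is at most $1$. So every partial sum in \eqref{eq:W} is at most $c_p:=24/\theta$.
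\end{proof}

\begin{theorem}\label{thm:counter}
Assume that there is a noncompact operator from $Y$ to $\ell_p$. Then there is a problem of the form \eqref{eq:standard} with the following properties.

(i) For every $y\in Y$ there is $z^*\in\Gamma$ such that the dual problem is not compact at $(y,z^*)$. In particular, the scalarizations $\varphi_{z^*}$, $z^*\in\Gamma$, have no common point of Fr\'echet differentiability.

(ii) For generic $y\in Y$, no dual solution at $y$ is norm continuous.
\end{theorem}

\begin{proof}
Let $T:Y\to\ell_p$ be noncompact. Then $T$ is not the norm limit of its truncations to finitely many coordinates. So there are unit functionals $\xi_n^*\in\ell_p^*$ with disjoint finite supports and $\inf_n\|T^*\xi_n^*\|>0$. Put $e_n^*=T^*\xi_n^*/\|T^*\xi_n^*\|$. Then $Jy=(e_n^*(y))_n$ defines an operator $J:Y\to\ell_p$. In particular, $\|e_n^*\|=1$ and $e_n^*\to0$ weak$^*$.

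Let $\omega_k$ be the volume of the unit ball of $\R^k$. Take a closed cube $Q\subseteq(-\infty,0)^k$ of volume greater than $\omega_kc_p$ and a dense sequence $(x_n)$ in $Q$. Define
\[
g_n(y)=e_n^*(y)+W_{n-1}(Jy),\qquad
\Phi(x,y)=\sup_n\big(g_n(y)+2|x|^2-|x-x_n|^2\big).
\]
The function $\Phi$ is convex and bounded on bounded sets, hence continuous, and it grows quadratically in $x$.

(i) Fix $y\in Y$. Since $k/2=p-1$, Lemma \ref{lem:W} shows that the (possibly empty) balls
\[
\{x\in\R^k\st|x-x_n|^2<g_n(y)-W(Jy)\}
\]
have total volume at most $\omega_kc_p$. Choose $\bar x\in Q$ outside all of them. Put $\bar u=-4\bar x$ and $\psi=\varphi_{\bar u}+2|\bar x|^2$, so that
\[
\psi(y')=\min_x\ \sup_n\big(g_n(y')+2|x-\bar x|^2-|x-x_n|^2\big)\qquad(y'\in Y).
\]
Inserting $x=\bar x$, and on the other hand minimizing each term separately, we find
\begin{equation}\label{eq:psi}
\psi(y)\le W(Jy),\qquad\psi\ge g_n-2|x_n-\bar x|^2\ \text{ on $Y$ for all }n .
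\end{equation}
Choose $n_j\to\infty$ with $x_{n_j}\to\bar x$. Passing to the limit in \eqref{eq:psi} gives $\psi\ge W\circ J$, and hence $\psi\ge W_{n_j-1}\circ J$ for all $j$. Let $y_j^*$ be a subgradient of $W_{n_j-1}\circ J$ at $y$. By the last inequality and \eqref{eq:psi},
\begin{equation}\label{eq:two}
y_j^*\in\partial_{\eta_j}\psi(y)\quad\text{and}\quad y_j^*+e_{n_j}^*\in\partial_{\eta_j}\psi(y),
\end{equation}
where
\[
\eta_j=W(Jy)-W_{n_j-1}(Jy)+|e_{n_j}^*(y)|+2|x_{n_j}-\bar x|^2\to0 .
\]
The difference of these two maximizing sequences has no norm convergent subsequence. So the dual problem is not compact at $y$ for the weight $-(\bar u,1)$.

(ii) We use a category argument in the manner of Fort \cite{Fort}. Each $\varphi_u$ is the composition of $J$ with a continuous convex function on $\ell_p$. Hence all multipliers lie in the separable space $J^*(\ell_p^*)$. For $a^*$ in a countable dense subset of this space and $V$ in a countable base of $(0,\infty)^k$, let
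\[
M(a^*,V)=\{y\in Y\st\forall u\in V\ \exists y^*\in\partial\varphi_u(y):\ \|y^*-a^*\|\le1/3\}.
\]
These sets are closed, by weak$^*$ compactness of balls. The union of their boundaries is therefore meagre.

Let $y$ lie outside this union, and take $\bar u$ and $\psi$ as in (i). If there were a norm continuous dual solution at $y$, then $y$ would belong to some $M(a^*,V)$ with $\bar u\in V$. This set would then contain a closed ball around $y$, of radius $t>0$ say, and $\psi-a^*$ would be $\frac13$-Lipschitz on this ball. Every element of $\partial_\eta\psi(y)$ would lie within $\frac13+\eta/t$ of $a^*$. Now \eqref{eq:two} gives $1=\|e_{n_j}^*\|\le\frac23+2\eta_j/t$, which is false for large $j$.
\end{proof}

\begin{remark}
Asymptotic smoothness also governs the common Fr\'echet differentiability of finitely many Lipschitz functions, as shown by Lindenstrauss, Preiss and Ti\v{s}er \cite{LPT}. That is a different phenomenon. Countably many continuous convex functions on an Asplund space always have a common point of Fr\'echet differentiability. So, on such a space, Theorem \ref{thm:counter} depends on the presence of uncountably many weights.
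\end{remark}

\section{A duality formula with a unique and continuous dual solution}\label{sec:dual}

For a scalar problem on a space with separable dual, the maximum in the fundamental duality formula is generically attained at exactly one point, the Fr\'echet derivative of the marginal function. The set-valued counterpart reads as follows.

\begin{theorem}\label{thm:main}
Let $Y$ be separable and $m\ge2$. Each of the following statements implies the next one.

(a) $m\le3$ and $Y$ satisfies {\rm(S)}.

(b) For every regular problem on $Y$ with $m$ objectives and generic $y\in U$, all $\varphi_{z^*}$, $z^*\in\Gamma$, are Fr\'echet differentiable at $y$, and
\[
f_X(y)=\bigcap_{z^*\in\Gamma}\mathcal D_y\big(\varphi_{z^*}'(y),z^*\big).
\]

(c) For every such problem and generic $y\in U$, there is exactly one dual solution at $y$, and it is a norm continuous map from $\Gamma$ to $Y^*$.

(d) For every such problem, the set of $y\in U$ that admit a norm continuous dual solution is not meagre.

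(e) $m\le3$ and every operator from $Y$ to $\ell_{(m+1)/2}$ is compact.
\end{theorem}

\begin{proof}
Assume (a). By Theorems \ref{thm:dim} and \ref{thm:comp}, for generic $y$ the dual problem is well-posed at $(y,z^*)$ for all weights $z^*$. With \eqref{eq:FDF} this gives (b).

Let $y$ be a point as in (b). The only dual solution is $y^*_{z^*}=\varphi_{z^*}'(y)$. Fix $\bar z^*\in\Gamma$ and $\varepsilon>0$, and let $B$ be the ball around $y$ from Lemma \ref{lem:smooth}. For a sufficiently small $t>0$ and all $\|w\|\le t$ we have $y+w\in B$ and $\varphi_{\bar z^*}(y+w)-\varphi_{\bar z^*}(y)\le y^*_{\bar z^*}(w)+\varepsilon t$. The subgradient inequality for $y^*_{z^*}$ then yields
\[
\|y^*_{z^*}-y^*_{\bar z^*}\|\le\varepsilon+\frac2t\sup_B|\varphi_{z^*}-\varphi_{\bar z^*}| .
\]
The last term tends to $0$ as $z^*\to\bar z^*$, by Lemma \ref{lem:smooth}(ii). This proves (c).

Baire's theorem shows that (c) implies (d).

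Assume (d). By Theorem \ref{thm:counter}(ii), every operator from $Y$ to $\ell_p$ is compact. If $m\ge4$, take the problem of Example \ref{ex:whitney} with $d=1$ and set $f(x,y)=\emptyset$ for $Ry\notin[0,1]$. This is a regular problem with $U=R^{-1}((0,1))$, and the multiplier sets at points of $U$ are unchanged. It has no continuous dual solution at any $y\in U$, contrary to (d).
\end{proof}

On the classical spaces the chain of implications closes.

\begin{theorem}\label{thm:classical}
Let $m\ge2$, $1\le r<\infty$, and let $Y$ be one of the spaces in the table. The conclusion of Theorem \ref{thm:comp} holds for all regular problems if and only if the condition in the second column is satisfied. The statements (a)--(e) are equivalent to each other and to the condition in the third column.
\[
\begin{array}{l|c|c}
Y&\text{generic compactness}&\text{(a)--(e)}\\ \hline
\R^n,\ c_0&\text{all }m&m\le3\\
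\ell_r&m<2r-1&m\le3\text{ and }m<2r-1\\
L_r[0,1]&m=2\text{ and }r>3/2&m=2\text{ and }r>3/2
\end{array}
\]
\end{theorem}

\begin{proof}
For $\R^n$ and $c_0$ we have $\bar\rho(t)=0$ for $t\le1$, so (S) always holds. Put $s=r$ for $\ell_r$ and $s=\min\{r,2\}$ for $L_r$. Then $\bar\rho(t)=O(t^s)$. For $\ell_r$ this follows from $\bar\rho(t)=(1+t^r)^{1/r}-1$. For $L_r$ it holds because $\bar\rho$ is at most twice the usual modulus of smoothness \cite{JLPS}. Hence (S) holds if $s>p$.

On the other hand, $\ell_s$ is isomorphic to a complemented subspace of $Y$. In $L_r$ one takes the span of disjoint indicator functions if $r\le2$, and the span of the Rademacher functions if $r>2$. If $s\le p$, the projection followed by the inclusion $\ell_s\subseteq\ell_p$ is not compact. Since $s>p$ means $m<2s-1$, the assertions follow from Theorems \ref{thm:comp}, \ref{thm:counter} and \ref{thm:main}.
\end{proof}

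\begin{remark}
The space $\ell_2$ shows all three types of behavior. With two objectives the dual solution is generically unique and norm continuous. With three it is still generically unique, but it may be generically discontinuous. With four, uniqueness may fail at every $y\in U$. For an arbitrary Banach space we have the sufficient condition (a) and the necessary condition (e), and we do not claim that either of them is a characterization.
\end{remark}

\begin{remark}\label{rem:boundary}
The family in \cite[Theorem 4.4]{HS} is indexed by all of $D\setminus\{0\}$. By \eqref{eq:FDF}, the relative boundary of $D$ contributes nothing to the duality formula. Moreover, the proof of Lemma \ref{lem:smooth} applies to every convex subcone of $D$. If $D$ is polyhedral, we may apply it to each face, and Theorems \ref{thm:dim} and \ref{thm:comp} hold for all $z^*\in D\setminus\{0\}$.

In general the boundary has to be omitted. Let $X=\{0\}$, $Y=\R$ and $m=3$. For $\tau\in[0,1]$ put $z^*_\tau=-(\cos\tau,\sin\tau,1)$, let $C$ be the cone on which all $z_\tau^*$ are nonpositive, and let
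\[
f_X(y)=\{z\in\R^3\st-z^*_\tau(z)\ge|y-\tau|\text{ for all }\tau\in[0,1]\}.
\]
This is a regular problem with $U=\R$. Given $y$, $\tau$ and $\varepsilon>0$, the vector $z$ determined by $-z^*_{\tau'}(z)=|y-\tau|+\varepsilon+A(1-\cos(\tau'-\tau))$ for all $\tau'$ lies in $f_X(y)$ if $A$ is large. Hence $\varphi_{z_\tau^*}(y)=|y-\tau|$, and at every $y\in[0,1]$ one of the functionals $z^*_\tau$ has more than one multiplier.
\end{remark}

\end{document}
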